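# An Elementary Proof of Asymptotic Normality for Mixtures of Regressions with Varying Mixing Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof that the one-step backfitting estimator of Huang and Yao (2012) is root-$n$ asymptotically normal. The likelihoods are maximized over compact sets with fixed labels. The regularity conditions are those of the original paper, with its moment and smoothness assumptions read uniformly in the smoothing covariate, which ranges over an interval. We replace the uniform expansion of the local likelihood estimator by a deterministic inequality at a single point, and then take expectations. The proof needs only $nh^4\to0$ and $nh^2\to\infty$, which removes a logarithm from the condition used in the original argument. An example shows that $nh^2\to\infty$ cannot in general be weakened.

**Keywords:** Backfitting, Bandwidth condition, Local likelihood, Mixture of regression models, Semiparametric model

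## 1. INTRODUCTION

A mixture of regressions describes a population of $C$ unobserved groups, each with its own linear model (Goldfeld and Quandt, 1973). Young and Hunter (2010) and Huang and Yao (2012) let the group probabilities change smoothly with a covariate. For a scalar covariate $Z$, the model is

$$Y\mid X,Z\ \sim\ \sum_{c=1}^C\pi_c(Z)\,N(\mathbf x^T\beta_c,\sigma_c^2),\qquad \mathbf x=(1,X^T)^T. \tag{1.1}$$

Huang and Yao, henceforth HY, first fit all parameters by local likelihood with bandwidth $h$. They then freeze the fitted proportions and refit the $\beta_c$ and $\sigma_c^2$ globally. Their main result, Theorem 2, states that the refitted parameters are root-$n$ asymptotically normal.

Their proof expands the local estimator uniformly in $z$. It draws on a uniform rate for kernel averages (Fan and Huang, 2005, Lemma A.1), the convexity lemma of Pollard (1991), a uniform result on maximizers (Carroll et al., 1997, Lemma A.1), and a quadratic approximation lemma. Uniformity leads to the requirement $nh^2/\log(1/h)\to\infty$. The same requirement appears in related results of Xiang and Yao (2017, Theorem 3.3) and Zhao et al. (2026, Theorem 3). We know of no other proof of HY's theorem.

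The global fit sees the local fits only through a sample average, so it is enough to bound the *expected* linearization error at *one* sample point. We bound that error by the square of a finite sum of centered kernel averages, plus a bias term. Its expectation is then a variance calculation. For maximizers over compact sets, and under the conditions listed in Section 5, this gives the following.

(a) We prove HY's Theorem 2 when $nh^4\to0$ and $nh^2\to\infty$, including consistency of the estimators. None of the four auxiliary results is needed. The tools are Taylor's formula, Fatou's lemma, variances of sums, the law of large numbers and the central limit theorem.

(b) The same lemmas give HY's Theorem 3, on the final estimator of the proportions at an interior point.

(c) The statement of HY's Theorem 2 has $nh^2\log(1/h)\to\infty$, while its proof uses $nh^2/\log(1/h)\to\infty$. We show by example that the first version is false. Part (a) contains the second.

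Several ingredients are borrowed. The closest in spirit is the analysis of averaged M-estimators by Zhang et al. (2013), who use moment bounds and a compact parameter set, for convex losses with eighth moments. The consistency argument is Wald's (1949), with the identifiability argument of Teicher (1963). The treatment of the double sum is the projection of Hoeffding (1948), as applied to kernel estimators by Powell et al. (1989). Bounding derivatives of a log mixture density by the log density itself is a device found in Jiang and Zhang (2009). The obstruction in (c) is the leave-in bias of Cattaneo and Jansson (2018).

Section 2 defines the estimators and states the theorems. Section 3 presents the example, and Section 4 comments on scope. Section 5 contains the conditions and all proofs.

## 2. ESTIMATION PROCEDURE AND ASYMPTOTIC PROPERTIES

### 2.1 The One-Step Backfitting Estimator

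Let $V_i=(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $V=(X,Y,Z)$. Write $\theta=(\pi,\eta)$, where $\pi=(\pi_1,\dots,\pi_{C-1})$ and $\eta$ collects the $\sigma_c^2$ and $\beta_c$. The true value is $\theta_0(z)=(\pi_0(z),\eta_0)$. With $\phi$ the normal density, put

$$\rho(Y\mid X,\theta)=\sum_{c=1}^C\pi_c\,\phi(Y\mid\mathbf x^T\beta_c,\sigma_c^2),\qquad \ell(\theta)=\log\rho(Y\mid X,\theta).$$

A subscript $i$ means evaluation at $V_i$.

The likelihood is unbounded and does not determine the labels, so a constraint is necessary. HY refer to conventional constraints (Hathaway, 1985) without fixing one. We allow any set $\Theta=\Pi\times\Xi$ of the following kind:

- $\Pi$ is a compact subset of the open simplex, with every $\pi_0(z)$ in its interior.
- $\Xi$ is compact, has positive variances, has $\eta_0$ in its interior, and contains no other relabeling of $\eta_0$.

These sets need not be small or convex.

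Let $K_h(t)=K(t/h)/h$, and let $h_2$ be the bandwidth of the last stage. The estimators are any measurable maximizers

$$
\begin{aligned}
\tilde\theta(z)=(\tilde\pi(z),\tilde\eta(z))&\in\arg\max_{\theta\in\Theta}\ \sum_iK_h(Z_i-z)\,\ell_i(\theta),\\
\hat\eta&\in\arg\max_{\eta\in\Xi}\ \sum_i\ell_i(\tilde\pi(Z_i),\eta),\\
\hat\pi(z)&\in\arg\max_{\pi\in\Pi}\ \sum_iK_{h_2}(Z_i-z)\,\ell_i(\pi,\hat\eta).
\end{aligned}
$$

### 2.2 Asymptotic Properties

Let $q(\theta)$ and $H(\theta)$ be the gradient and Hessian of $\ell(\theta)$, and let $q^0$ and $H^0$ be their values at $\theta_0(Z)$. Subscripts $\pi$ and $\eta$ select blocks, and $P$ is the projection $P\theta=\pi$. Define

$$\mathcal I(z)=-\mathrm E(H^0\mid Z=z),\qquad \psi=P\,\mathcal I(Z)^{-1}q^0,\qquad \omega=\mathcal I_{\eta\pi}(Z)\,\psi,$$

$$B=\mathrm E\,\mathcal I_\eta(Z),\qquad \Sigma=\mathrm{Var}(q^0_\eta-\omega).$$

**Theorem 1** (HY, Theorem 2). *Let $\Theta$ be as in Section 2.1, and assume the regularity conditions of Section 5. If $h\to0$ and $nh\to\infty$, then*

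$$\hat\eta-\eta_0=B^{-1}\frac1n\sum_{i=1}^n(q^0_{\eta,i}-\omega_i)+o_p(n^{-1/2})+O_p\Big(h^2+\frac1{nh}\Big). \tag{2.1}$$

*In particular, if $nh^4\to0$ and $nh^2\to\infty$, then*

$$\sqrt n(\hat\eta-\eta_0)\xrightarrow{D}N(0,B^{-1}\Sigma B^{-1}).$$

Next let $f(z)$ be the density of $Z$. Put $\kappa_2=\int t^2K(t)\,dt$, $\nu_0=\int K^2$, and $\Lambda(u\mid z)=\mathrm E\{q_\pi(\theta_0(z))\mid Z=u\}$.

**Theorem 2** (HY, Theorem 3). *In the setting of Theorem 1, suppose that $\hat\eta-\eta_0=O_p(n^{-1/2})$, as HY's proof also does. Let $z$ be an interior point at which $f'(z)$ and $\Lambda''(z\mid z)$ exist. If $h_2\to0$ and $nh_2\to\infty$, then*

$$\sqrt{nh_2}\,\{\hat\pi(z)-\pi_0(z)-\mathcal B(z)+o_p(h_2^2)\}\xrightarrow{D}N\{0,\ \nu_0f(z)^{-1}\mathcal I_\pi(z)^{-1}\},$$

*where $\mathcal B(z)=\mathcal I_\pi(z)^{-1}\{f'(z)\Lambda'(z\mid z)/f(z)+\Lambda''(z\mid z)/2\}\kappa_2h_2^2$.*

## 3. AN EXAMPLE

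Let $X$ and $Z$ be independent and uniform on $[-1,1]$ and $[0,1]$, respectively. Take $C=2$ and true values

$$\pi_1(z)\equiv\tfrac12,\qquad \beta_1=(\mu,0)^T,\qquad \beta_2=(-\mu,0)^T,\qquad \sigma_1^2=\sigma_2^2=1.$$

For large $\mu$, this model satisfies both our regularity conditions and those of HY.

**Proposition 1.** *Fix a sufficiently large $\mu$ and a set $\Theta$ as in Section 2.1. There is a continuous, symmetric, compactly supported kernel density with the following property. Whenever $nh\to\infty$ and $nh^2=O(1)$, the sequence $\sqrt n(\hat\eta-\eta_0)$ does not converge to a centered normal law.*

The bandwidth $h=n^{-1/2}$ satisfies $nh^4\to0$ and $nh^2\log(1/h)\to\infty$. The product in HY's statement must therefore be read as the quotient in their proof. Proposition 1 is not used in proving the theorems.

## 4. DISCUSSION

A local fit at some $Z_i$ may be far from the truth, and the proof never has to exclude this. Compactness limits the damage, and the same inequality covers good and bad fits. This is why no maximum over $z$, and hence no logarithm, appears.

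A maximizer over a noncompact set is covered if, with probability tending to one, $\hat\eta$ lies in $\Xi$ and all the $\tilde\theta(Z_i)$ lie in $\Theta$, for some $\Theta$ as above. We do not prove this property for noncompact constraints. Conditions B and G exclude the case in which $Z$ is a coordinate of $X$, as they do in HY.

## 5. PROOFS

### Regularity Conditions

We keep HY's lettering. Their Conditions C and H are not needed.

**A.** The support $\mathcal Z$ of $Z$ is a compact interval, and $\sup_z\mathrm E(|X|^6\mid Z=z)<\infty$.

**B.** The joint density $f(x,y,z)$ is continuous in $z\in\mathcal Z$. On $\mathcal Z$, the marginal $f(z)$ is continuous and positive, and $f(z)\mathcal I(z)$ is Lipschitz.

**D.** The function $\pi_0$ is twice continuously differentiable.

**E.** The kernel $K$ is a continuous symmetric density with compact support. After rescaling $h$, the support lies in $[-1,1]$.

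**F.** All true variances and mixing proportions are positive.

**G.** The matrix $\mathcal I(z)$ is positive definite for each $z\in\mathcal Z$.

Conditions D–G are HY's. Conditions A and B differ from their wording, and record the form in which their argument uses them.

- HY assume sixth moments and deduce $\sup_z\mathrm E(|H^0|^3\mid Z=z)<\infty$. This reads the moment assumption uniformly in $z$.
- HY assume a continuously differentiable joint density, and let this smoothness pass to $f(z)$ and to conditional expectations when they compute biases of order $h^2$. Differentiation under the integral makes $f\mathcal I$ Lipschitz. It is automatically valid when $(X,Z)$ is supported on a compact rectangle.
- HY call $\mathcal Z$ closed and bounded, and their kernel calculations treat it as an interval. The proof below applies equally to a finite union of intervals.

We write $a\lesssim b$ or $a=O(b)$ when $|a|$ is at most a nonrandom constant times $b$. The constant is free of $n$, $h$, $z$ and $\theta$. Through (5.7) it is also free of $K$, which matters only for Proposition 1.

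### Three Lemmas

The first lemma provides one square-integrable bound for everything that follows.

**Lemma 1.** *There is a function $F=F(V)\ge1$ with $\sup_z\mathrm E(F^2\mid Z=z)<\infty$ such that, for all $\theta,\theta'\in\Theta$ and $\vartheta\in\Pi\times\{\eta_0\}$,*

$$|\ell(\theta)|+|q(\theta)|+|H(\vartheta)|\le F,\qquad |\ell(\theta)-\ell(\theta')|\le F|\theta-\theta'|, \tag{5.1}$$

$$|q(\theta)-q(\vartheta)-H(\vartheta)(\theta-\vartheta)|\le F|\theta-\vartheta|^2. \tag{5.2}$$

**Proof.** We work on the convex hull of $\Theta$, with $k\in\{1,2,3\}$. Let $p_c$ be the $c$th term of $\rho$, and put $w_c=p_c/\rho$ and $t_c=1+(Y-\mathbf x^T\beta_c)^2$. The form of the normal density gives

$$|\partial^kp_c|\lesssim(|\mathbf x|t_c)^kp_c,\qquad t_c\lesssim1+|\log p_c|\le1+|\ell|+|\log w_c|.$$

Since $w|\log w|^k$ is bounded on $(0,1]$, we get $w_ct_c^k\lesssim(1+|\ell|)^k$. Hence $|\partial^k\rho|/\rho\lesssim\{|\mathbf x|(1+|\ell|)\}^k$, and the chain rule gives the same bound for $\partial^k\ell$.

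Let $e=\min_c|Y-\mathbf x^T\beta_{0c}|$ be the smallest true residual. Because $\rho$ is bounded above and $\rho\ge p_c$,

$$1+|\ell|\lesssim\min_ct_c\lesssim(1+e^2)\max(1,|\mathbf x||\eta-\eta_0|)^2.$$

With $M=|\mathbf x|(1+e^2)\ge1$, it follows that $|\ell|\lesssim M^2$ and

$$|\partial^k\ell(\theta)|\lesssim M^k\max(1,M|\theta-\vartheta|)^{2k}.$$

Take $F$ to be a large multiple of $M^3$. Then (5.1) holds. If $M|\theta-\vartheta|\le1$, Taylor's formula gives (5.2). Otherwise, each of the three terms on the left of (5.2) is separately $O(M^3|\theta-\vartheta|^2)$. Finally, $e$ is at most the absolute value of the normal error that generated $Y$, so Condition A bounds $\mathrm E(M^6\mid Z)$. ∎

**Lemma 2.** *Let $D(z,\theta)=f(z)\,\mathrm E\{\ell(\theta_0(z))-\ell(\theta)\mid Z=z\}$ on $\mathcal Z\times\Theta$. For each $\epsilon>0$ there is $\gamma(\epsilon)>0$ such that $D(z,\theta)\ge\gamma(\epsilon)$ whenever $|\theta-\theta_0(z)|\ge\epsilon$.*

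**Proof.** With $\tau=\rho(y\mid x,\theta)/\rho(y\mid x,\theta_0(z))$, we have

$$D(z,\theta)=\iint(\tau-1-\log\tau)f(x,y,z)\,dx\,dy.$$

The integrand is nonnegative and continuous in $(z,\theta)$, so $D$ is lower semicontinuous by Fatou's lemma. By compactness, it suffices to show that $D(z,\theta)=0$ implies $\theta=\theta_0(z)$.

If $D(z,\theta)=0$, the two mixtures coincide for a set of $x$ of positive measure. Choose such an $x$ outside finitely many hyperplanes, so that distinct coefficient vectors in $\theta$ and $\theta_0(z)$ give distinct means. Distinct normal densities are linearly independent: the one with the largest variance, and among those the largest mean, dominates as $y\to\infty$. Thus $\theta$ and $\theta_0(z)$ give the same weight to each pair $(\beta,\sigma^2)$.

The $C$ true pairs are distinct, since otherwise $\mathcal I_\pi(z)$ would be singular. So $\theta$ is a relabeling of $\theta_0(z)$, and the choice of $\Xi$ forces equality. ∎

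For fixed $z$ and a function $g$ of $V$, write

$$\langle g\rangle=\frac1n\sum_jK_h(Z_j-z)\,g(V_j).$$

For small $h$ we have $\int_{\mathcal Z}K_h(u-z)\,du\ge1/2$. Consequently

$$\Gamma(z)=-\mathrm E\langle H^0\rangle=\int_{\mathcal Z}K_h(u-z)f(u)\mathcal I(u)\,du$$

has a bounded inverse. Also $\mathrm E\langle F\rangle\lesssim1$, and $\mathrm E\langle q^0\rangle=0$ because $\mathrm E(q^0\mid Z)=0$. Define the error of the local fit and its linearization error by

$$\delta(z)=\tilde\theta(z)-\theta_0(z),\qquad r(z)=\delta(z)-\Gamma(z)^{-1}\langle q^0\rangle.$$

**Lemma 3.** *For small $h$ and every $i$,*

$$\mathrm E\,F_i\{|\delta(Z_i)|^2+|r(Z_i)|\}=O\{h^2+(nh)^{-1}\}.$$

**Proof.** Fix $z$. Put $\Delta=\theta_0(Z)-\theta_0(z)$, $m(z)=\mathrm E\langle H^0\Delta\rangle$, and $g_\theta=\ell(\theta_0(z))-\ell(\theta)$. Let $\mathcal N$ be a finite $s$-net of $\Theta$, to be chosen below, and set

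$$U=h+\sum_g|\langle g\rangle-\mathrm E\langle g\rangle|,\qquad g\in\{F,\ q^0,\ H^0,\ H^0\Delta/h\}\cup\{g_\theta:\theta\in\mathcal N\}.$$

Where $|Z-z|\le h$, we have $|\Delta|\lesssim h$, so each listed $g$ is $O(F)$. We claim that, for every sample,

$$|\delta|^2+|r|\lesssim\min(U,U^2)+|m(z)|. \tag{5.3}$$

*Step 1: the score equation.* Suppose that $U\le1$, so that $\langle F\rangle\lesssim1$, and that $\tilde\theta(z)$ is interior to $\Theta$. Applying (5.2) with $\vartheta=\theta_0(Z)$ gives

$$0=\langle q(\tilde\theta(z))\rangle=\langle q^0\rangle+\langle H^0\rangle\delta-\langle H^0\Delta\rangle+O(|\delta|^2+h^2).$$

Here $|\langle H^0\rangle+\Gamma|\le U$ and $|\langle H^0\Delta\rangle-m|\le hU$. Since $h\le U$,

$$|r|\lesssim|\delta|^2+U^2+|m|.$$

Moreover $|\delta-r|\lesssim U$ and $|m|\lesssim h$, so $|\delta|\lesssim|\delta|^2+U$. These constants do not depend on $\mathcal N$. Fix $\epsilon$ so small that $|\delta|<\epsilon$ makes $\tilde\theta(z)$ interior and allows $|\delta|^2$ to be absorbed on the left. Then $U\le1$ and $|\delta|<\epsilon$ imply $|\delta|\lesssim U$, and hence (5.3).

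*Step 2: small $U$.* Let $|\theta-\theta_0(z)|\ge\epsilon$. For small $h$, (5.1) and Lemma 2 give

$$\mathrm E\langle g_\theta\rangle=\int_{\mathcal Z}K_h(u-z)D(u,\theta)\,du+O(h)\ge\tfrac12\gamma(\epsilon/2)-O(h).$$

Comparing $\theta$ with its nearest point in $\mathcal N$, by (5.1), we find for $U\le1$ that

$$\langle g_\theta\rangle\ge\tfrac12\gamma(\epsilon/2)-O(s+U). \tag{5.4}$$

Choose $s$ and $u_0\in(0,1]$ so that the right side is positive when $U\le u_0$. The maximizer satisfies $\langle g_{\tilde\theta(z)}\rangle\le0$. So $U\le u_0$ forces $|\delta|<\epsilon$, and Step 1 applies.

*Step 3: large $U$.* If $U>u_0$, boundedness of $\Theta$ gives $|\delta|^2+|r|\lesssim1+U\lesssim\min(U,U^2)$. This completes the proof of (5.3).

*Step 4: expectation.* By Conditions B and D,

$$f(u)\mathcal I(u)\{\theta_0(u)-\theta_0(z)\}=(u-z)f(z)\mathcal I(z)\theta_0'(z)+O\{(u-z)^2\}.$$

Since $K$ is symmetric, $m(z)=O(h^2)$ unless $z$ is within $h$ of an endpoint, where $m(z)=O(h)$. Therefore

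$$\mathrm E\,F_i|m(Z_i)|\lesssim h^2. \tag{5.5}$$

Now condition on $V_i$ and evaluate $U$ at $z=Z_i$. Let $U'$ be the sum over $g$ in the definition of $U$, with the $i$th centered term removed from each average. Then

$$U\lesssim h+U'+\frac{\{1+K(0)\}F_i}{nh}. \tag{5.6}$$

The remaining terms are independent and centered, and there are finitely many $g$, so

$$\mathrm E(U'^2\mid V_i)\lesssim\frac{\nu_0}{nh}. \tag{5.7}$$

If $U\le a+b$ with $a,b\ge0$, then $\min(U,U^2)\le4a^2+2b$. Thus

$$\mathrm E\,F_i\min(U,U^2)\lesssim\mathrm E\,F_i\Big(h^2+U'^2+\frac{F_i}{nh}\Big)\lesssim h^2+\frac1{nh}.$$

Together with (5.3) and (5.5), this proves the lemma. ∎

### Proof of Theorem 1

*Consistency.* By (5.1), replacing $\tilde\pi$ by $\pi_0$ changes $n^{-1}\sum_i\ell_i(\tilde\pi(Z_i),\eta)$ by at most $n^{-1}\sum_iF_i|\delta(Z_i)|$. This is $o_p(1)$ by Lemma 3 and the Cauchy–Schwarz inequality. By (5.1) and the law of large numbers on finite nets, the criterion therefore converges in probability, uniformly on $\Xi$, to $L(\eta)=\mathrm E\,\ell(\pi_0(Z),\eta)$. By Lemma 2,

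$$L(\eta_0)-L(\eta)=\int_{\mathcal Z}D\{z,(\pi_0(z),\eta)\}\,dz$$

is bounded away from zero outside each neighborhood of $\eta_0$. Hence $\hat\eta\to\eta_0$ in probability.

*Expansion.* With probability tending to one, $\hat\eta$ is interior, so $\sum_iq_{\eta,i}(\tilde\pi(Z_i),\hat\eta)=0$. Expand each term about $\theta_0(Z_i)$ by (5.2), and substitute $\delta=\Gamma^{-1}\langle q^0\rangle+r$. With $A_i=-H^0_{\eta\pi,i}P\,\Gamma(Z_i)^{-1}$, this gives

$$\{B+o_p(1)\}(\hat\eta-\eta_0)=\frac1n\sum_iq^0_{\eta,i}-\frac1{n^2}\sum_{i,j}A_iK_h(Z_j-Z_i)q_j^0+R_n. \tag{5.8}$$

The remainder $n^{-1}\sum_iF_i|\hat\eta-\eta_0|^2$ has been absorbed on the left, and

$$|R_n|\le\frac1n\sum_iF_i\{|\delta(Z_i)|^2+|r(Z_i)|\}=O_p\Big(h^2+\frac1{nh}\Big) \tag{5.9}$$

by Lemma 3.

*The double sum.* Since $|A_i|\lesssim F_i$, the terms with $i=j$ contribute $O_p\{1/(nh)\}$. For the others, define

$$\bar A(z)=\mathrm E\{A_1K_h(Z_1-z)\}=\int_{\mathcal Z}K_h(u-z)f(u)\mathcal I_{\eta\pi}(u)P\,\Gamma(u)^{-1}du,$$

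$$\xi_{ij}=\{A_iK_h(Z_j-Z_i)-\bar A(Z_j)\}q^0_j,\qquad i\ne j.$$

Each $\xi_{ij}$ has mean zero given $V_i$, and also given $V_j$. So $\xi_{ij}$ and $\xi_{kl}$ are uncorrelated unless $\{i,j\}=\{k,l\}$. As $\mathrm E|\xi_{ij}|^2\lesssim1/h$,

$$\mathrm E\Big|\frac1{n^2}\sum_{i\ne j}\xi_{ij}\Big|^2\lesssim\frac1{n^2h}=o(n^{-1}).$$

The function $\bar A$ is bounded, and it tends to $\mathcal I_{\eta\pi}(z)P\,\mathcal I(z)^{-1}$ at each interior $z$. By dominated convergence, the centered variable $\bar A(Z)q^0-\omega$ tends to zero in mean square. Therefore

$$\frac1{n^2}\sum_{i\ne j}A_iK_h(Z_j-Z_i)q^0_j=\frac1n\sum_j\omega_j+o_p(n^{-1/2}). \tag{5.10}$$

The matrix $B$ is positive definite, so (5.8)–(5.10) give (2.1). The summands in (2.1) are independent, centered and square integrable, and the central limit theorem finishes the proof. ∎

### Proof of Theorem 2

Use the bandwidth $h_2$ in $\langle\cdot\rangle$ and $U$. Put $\vartheta=\theta_0(z)$ and $\hat\theta=(\hat\pi(z),\hat\eta)$. Maximality and (5.1) give $\langle g_{\hat\theta}\rangle\le\langle F\rangle|\hat\eta-\eta_0|=o_p(1)$. For every fixed net $U=o_p(1)$, and (5.4) holds for every $\epsilon$. Hence $\hat\theta\to\vartheta$ in probability. The score equation and (5.2) then yield

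$$\{-\langle H_{\pi\pi}(\vartheta)\rangle+o_p(1)\}\{\hat\pi(z)-\pi_0(z)\}=\langle q_\pi(\vartheta)\rangle+O_p(n^{-1/2}).$$

Since $\rho$ is affine in $\pi$, the score $q_\pi$ is bounded on $\Theta$ and $H_{\pi\pi}=-q_\pi q_\pi^T$. Thus $\mathrm E\{q_\pi(\vartheta)q_\pi(\vartheta)^T\mid Z=u\}=\mathcal I_\pi(u)+O(|u-z|)$. It follows that $-\langle H_{\pi\pi}(\vartheta)\rangle\to f(z)\mathcal I_\pi(z)$ in probability. The central limit theorem for bounded summands gives

$$\sqrt{nh_2}\,\{\langle q_\pi(\vartheta)\rangle-\mathrm E\langle q_\pi(\vartheta)\rangle\}\xrightarrow{D}N\{0,\nu_0f(z)\mathcal I_\pi(z)\}.$$

Finally, because $\Lambda(z\mid z)=0$,

$$\mathrm E\langle q_\pi(\vartheta)\rangle=\int K_{h_2}(u-z)f(u)\Lambda(u\mid z)\,du=f(z)\mathcal I_\pi(z)\mathcal B(z)+o(h_2^2).$$

Slutsky's lemma gives the result. ∎

### Proof of Proposition 1

We first show that $\mathcal I$ is positive definite and $\mathbf b=\mathrm E(H^0_{\eta\pi}\psi)\ne0$ for large $\mu$. Let $\varphi$ be the standard normal density. At the true parameter, in the notation of Lemma 1,

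$$q^0_\pi=2\tanh(\mu Y),\qquad 4w_1w_2\rho=e^{-\mu^2/2}\varphi(Y)\operatorname{sech}(\mu Y).$$

Let $s_c=\partial\log p_c/\partial\theta$, so that $|s_c|\lesssim\mu^2+Y^2$ and $q^0=w_1s_1+w_2s_2$. The complete-data information $J=\mathrm E\sum_cw_cs_cs_c^T$ is diagonal, positive definite and free of $\mu$, with first entry $4$. Also

$$J-\mathcal I=\mathrm E\,w_1w_2(s_1-s_2)(s_1-s_2)^T=O(\mu^4e^{-\mu^2/2}).$$

So $\mathcal I$ is positive definite, and $\psi=\tfrac12\tanh(\mu Y)+O\{\mu^4e^{-\mu^2/2}(\mu^2+Y^2)\}$. The entry of $\mathbf b$ belonging to the first intercept is

$$\mathrm E\{4w_1w_2(Y-\mu)\psi\}=e^{-\mu^2/2}\Big\{\frac12\int y\tanh(\mu y)\operatorname{sech}(\mu y)\varphi(y)\,dy+O(\mu^7e^{-\mu^2/2})\Big\}.$$

The integral is asymptotic to a positive multiple of $\mu^{-2}$, so $\mathbf b\ne0$.

Fix such a $\mu$, and let $nh\to\infty$ with $nh^2=O(1)$. Here $F$ has bounded conditional moments of all orders, so we may use $U^2$ in (5.3). Then (5.5)–(5.7) and (5.9) give

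$$\limsup_n\ nh\,\mathrm E|R_n|\le c_0\nu_0,$$

where $c_0$ does not depend on $K$. By the law of large numbers, $nh$ times the diagonal part of the double sum in (5.8) tends in probability to $-K(0)\mathbf b$.

Suppose that $\sqrt n(\hat\eta-\eta_0)$ had a centered normal limit. By (5.8) and (5.10),

$$nhR_n+K(0)\mathbf b=(nh^2)^{1/2}\Big\{B\sqrt n(\hat\eta-\eta_0)-n^{-1/2}\sum_i(q^0_{\eta,i}-\omega_i)\Big\}+o_p(1).$$

Along a subsequence, $nh^2$ converges and the two terms in braces converge jointly in law, each to a centered normal vector. So $nhR_n$ has a subsequential limit law with mean $-K(0)\mathbf b$. Fatou's lemma gives

$$K(0)\,|\mathbf b|\le c_0\nu_0.$$

Now let $T(t)=(1-|t|)_+$ and $K(t)=(1-\lambda)T(t)+\lambda^{-1}T(t/\lambda^2)$ with $0<\lambda<1$. This kernel satisfies Condition E, with $K(0)\ge1/\lambda$ and $\nu_0\le8/3$. For small $\lambda$ it violates the last inequality. ∎
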